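# The Exact Computational Price of Off-Policy Inference Under Nonignorable Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Xu, Lu and Song (2025) obtain confidence intervals for a policy value under nonignorable dropout by combining a shadow variable with a correctly specified dropout model. We determine how much of this guarantee survives when the dropout model is removed and the interval must be computed in polynomial time. Consider finite Markov decision processes with discount factor $\gamma$, effective horizon $H=1/(1-\gamma)$, dropout probability at most $\varepsilon$ per step, and values scaled to $[0,1]$. With unlimited computation, a valid confidence interval can converge to the identified interval. In polynomial time, the smallest possible worst-case overshoot is exactly a constant $\Gamma(\gamma,\varepsilon)$, the Jensen gap of the value on trees. Linear programming approaches this constant, and no procedure beats it unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even when the identified interval is arbitrarily short. We prove that $\Gamma\asymp\gamma\min\{1,\varepsilon^2H\}$, and that $\Gamma\sim\varepsilon^2H/\sqrt{32\pi e}$ when $H\to\infty$ and $\varepsilon^2H\to0$. We also show that under a correct and identified logistic dropout model, no polynomial-time estimator has a smaller worst-case error than one that ignores the shadow variable.

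## 1. Introduction

Off-policy evaluation (OPE) uses logged trajectories to assess a policy before it is deployed. In medical records these trajectories often stop early, and for informative reasons. A patient may leave intensive care because of an improvement that is never recorded, so the recorded transitions give a distorted picture of the dynamics.

Wang et al. (2025) correct this distortion by inverse probability weighting. They learn the weights from a *shadow variable*, a part of the current state that predicts the next state but has no direct effect on dropout. Their Theorems 4.6 and 4.7 give consistency and asymptotic normality, assuming positivity, a shadow variable, and a correct parametric or semiparametric dropout model.

The dropout model describes outcomes that nobody observes, so it is the natural assumption to remove. The value then lies in an identified interval. For a single stage, Chen, Simchi-Levi and Xiong (2026) compute this interval by linear programming. Over several stages the weights multiply along trajectories, while the shadow variable ties together the weights used at different states. This raises the question:

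*"How close can an efficiently computable confidence interval come to what the shadow variable identifies?"*

Our contributions are as follows.

- **An exact threshold.** Polynomial-time intervals can come within $\Gamma(\gamma,\varepsilon)+\delta$ of the identified interval for every $\delta>0$. They cannot come within $\Gamma-\delta$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The lower bound allows any polynomial sample size and holds on instances that are statistically easy.
- **A square law.** Let $\Gamma_0$ be the worst-case ambiguity without a shadow variable. We prove $\Gamma\asymp\gamma\Gamma_0^2$ and find the sharp asymptotic constant. When $\varepsilon^2H\to\infty$, efficient intervals must sometimes cover almost all of $[0,1]$ although the value is almost point identified.
- **A limit for parametric models.** For identified logistic dropout models of growing dimension, the optimal polynomial-time estimation error is exactly $\Gamma_0/2$. With unlimited computation, the error on the hard instances tends to zero.

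## 2. Related Work

**High-Confidence OPE.** Confidence bounds for policy values were studied by Thomas et al. (2015), and sieve-based inference by Shi et al. (2022). Wang et al. (2025) extend the latter to nonignorable dropout. Wei, Qu and Miao (2026) treat missing rewards with observed states, under completeness conditions. Kallus and Zhou (2020) bound policy values under confounding through a nonconvex program.

**Missing Data.** Shadow variables give point identification under completeness or a range condition (D'Haultfœuille, 2010; Li, Miao and Tchetgen Tchetgen, 2023; Miao et al., 2024). Without such conditions, the closest work is Chen et al. (2026). Our feasible set of weights is the sequential version of theirs, and we show that tractability already fails at two stages. Verchand et al. (2026) give evidence of statistical–computational gaps for Gaussian data under nonignorable contamination, in a model without shadow variables or dynamics.

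**Robust MDPs.** Without a shadow variable, the compatible kernels form a rectangular set and dynamic programming applies (Iyengar, 2005). For general non-rectangular sets, Wiesemann, Kuhn and Rustem (2013) prove NP-hardness and inapproximability of policy evaluation. Li, Kuhn and Sutter (2023) give an algorithm whose error scales with a measure of non-rectangularity. To our knowledge, no matching pair of approximation bounds was known, either for the sets generated by dropout or for general polytopes of kernels with bounded likelihood ratios.

**Proof Techniques.** Encoding two-prover games as polynomial programs goes back to Feige and Lovász (1992) and Bellare and Rogaway (1995). Sampling several neighbors of one vertex follows Feige (1998). The principle that the gap of a relaxation can be turned into matching hardness is that of Raghavendra (2008), although we need only Label Cover. The constant $\Gamma$ is an additive version of the correlation gap of Agrawal et al. (2012). Our fast algorithm uses the linearization of Kakade and Langford (2002), with a martingale variance bound in the spirit of Azar et al. (2013).

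## 3. Preliminaries

Consider an MDP with a state space $\mathcal S$ of size $k$, a finite action space $\mathcal A$, and transition kernel $p$. The reward is $R_{t+1}=r(S_{t+1})$ for a known $r:\mathcal S\to[0,1]$. The target policy $\pi$ is evaluated from a reference distribution $\mathbb G$. Let $\tau$ be independent of the trajectory, with $P(\tau=t)=(1-\gamma)\gamma^{t-1}$ for $t\ge1$, so that $\mathbb E\tau=H$. The normalized value is
$$V=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tR_{t+1}=\mathbb E_\pi\, r(S_\tau)\in[0,1].$$

The data are $n$ independent trajectories of at most $T$ steps, collected under any initial distribution and behavior policy.

**Assumption 3.1 (Shadow Variable).** After $(S_t,A_t)$ is recorded, $S_{t+1}$ is drawn from $p(\cdot|S_t,A_t)$. The subject then drops out with probability $\lambda(u(S_t,A_t),S_{t+1})$, where $u$ is a known map. After a dropout, neither $S_{t+1}$ nor anything later is recorded.

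**Assumption 3.2 (Positivity).** $0\le\lambda\le\varepsilon$ for a known $\varepsilon\in(0,1)$.

These correspond to Assumptions 4.4 and A.2(b,c) of Wang et al. (2025), with $u(s,a)$ the non-shadow part of $(s,a)$ as in their Appendix B.2. The number of *levels* of the shadow variable is the largest number of pairs sharing a value of $u$. If $u$ is injective, there is no shadow variable. If $u$ is constant, the whole current state is one.

We take $\gamma$ and $\varepsilon$ rational and write
$$\Lambda=\frac1{1-\varepsilon},\qquad\kappa=\Lambda-1,\qquad\sigma=\frac{\Lambda-1}{\Lambda+1}=\frac{\varepsilon}{2-\varepsilon}.$$

## 4. Off-Policy Inference Without a Dropout Model

### 4.1 Identified Intervals and the Jensen Gap

The law of the data depends on $(p,\lambda)$ only through the observed kernel
$$K(s'|s,a)=p(s'|s,a)\{1-\lambda(u(s,a),s')\}.$$
The inverse weights $w=1/(1-\lambda)$ compatible with $K$ form the polytope
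$$W=\Big\{w:\ 1\le w\le\Lambda,\quad (Kw)(s,a):=\sum_{s'}K(s'|s,a)\,w(u(s,a),s')=1\ \text{ for all }s,a\Big\}.\tag{1}$$
The equalities are the estimating equations (4) of Wang et al. (2025), with one indicator function for each pair $(s,a)$.

An *instance* is a rational tuple $(\mathcal S,\mathcal A,u,r,\pi,\mathbb G,K)$ with $W\neq\emptyset$. Each $w\in W$ gives a full-data kernel $K(s'|s,a)w(u(s,a),s')$ and hence a value $V(w)$. These values fill the *identified interval* $[V_-,V_+]$.

**Definition 4.1 (Honesty and Excess).** A procedure receives $(\mathcal S,\mathcal A,u,r,\pi,\mathbb G)$ and the data, may use randomness, and returns an interval $[\widehat V_-,\widehat V_+]$. It is *honest* if it covers $V$ with probability at least $1-\alpha$ whenever Assumptions 3.1 and 3.2 hold. Its *excess* is $\max\{\widehat V_+-V_+,\ V_--\widehat V_-\}$.

Sampling error is controlled by the *stability constant* $\mathfrak c$, the smallest number such that
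$$\operatorname{dist}_\infty(w,W)\le\mathfrak c\,\|Kw-1\|_\infty\qquad\text{whenever }1\le w\le\Lambda.\tag{2}$$
It is finite by Hoffman's (1952) error bound for linear systems.

A *tree instance* has one action and constant $u$. Its states are the nodes of a finite rooted tree and a sink of reward zero, and $\mathbb G$ is concentrated at the root. The row of $K$ at an internal node is supported on its children. The rows at the leaves and the sink put mass $1/\Lambda$ on the sink.

**Definition 4.2 (Jensen Gap).** Let
$$\Gamma(\gamma,\varepsilon)=\sup\{\mathbb E\,V(\omega)-V(\mathbb E\,\omega)\},$$
where the supremum is over tree instances and random weights $\omega$ uniform on a finite list of rational points of $W$. Let $\Gamma_0(\gamma,\varepsilon)$ be the supremum of $V_+-V_-$ over all instances.

Making $u$ injective can only enlarge the identified interval, so $\Gamma_0$ is the worst-case ambiguity without a shadow variable.

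### 4.2 Value Inference in Polynomial Time

Let $N$ be the smallest number of recorded visits to a state–action pair, including visits that end in dropout. Put
$$\rho=\{2\log(2^kk|\mathcal A|nT/\alpha)/N\}^{1/2}.$$

**Theorem 4.3 (Upper Bounds).** *For each $g$ below there is a procedure whose output, with probability at least $1-\alpha$, contains $[V_-,V_+]$ and has excess at most $g+C_\varepsilon H(1+\mathfrak c)\rho$. Here $C_\varepsilon$ depends only on $\varepsilon$.*

*(a) $g=0$, with no limit on running time.*

*(b) $g=\Gamma+\delta$, in polynomial time for each fixed $\gamma$, $\varepsilon$ and $\delta>0$.*

*(c) $g=6\gamma H\kappa^2$, using three linear programs whose dimensions are polynomial and do not depend on $\gamma$ or $\varepsilon$.*

The main result is that part (b) cannot be improved.

**Theorem 4.4 (Matching Lower Bound).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\gamma,\varepsilon,\alpha\in(0,1)$, $\delta>0$, and polynomials $n(\cdot)$ and $T(\cdot)$. There is $C=C(\gamma,\varepsilon,\delta)$ such that, for every honest polynomial-time procedure, there are instances with arbitrarily large $k$ and the following properties.*

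*(i) There is one action, the shadow variable has at most $C$ levels, $\mathfrak c\le C$, and $V_+-V_-\le\delta$.*

*(ii) Given $n(k)$ trajectories of at most $T(k)$ steps from uniform initial states,*
$$P\big(\widehat V_+\ge V_++\Gamma-\delta\big)\ge1-\alpha-\delta.$$

*The theorem also holds with constant $u$ in place of the bound on the number of levels.*

Replacing $r$ by $1-r$ gives the same result for lower confidence limits. The instances in (i) are statistically easy. With $n=k^3$ we have $\rho=O_p(k^{-1/2})$, so Theorem 4.3(a) gives an interval of length at most $\delta+o(1)$.

**Theorem 4.5 (Square Law).** *Up to universal constants, for all $\gamma,\varepsilon\in(0,1)$,*
$$\Gamma\asymp\gamma\min\{1,\varepsilon^2H\},\qquad\Gamma_0\asymp\min\{1,\varepsilon\sqrt H\}.$$
*If $\varepsilon^2H\to\infty$, then $\Gamma\to1$. If $H\to\infty$ and $\varepsilon^2H\to0$, then*
$$\Gamma\sim\frac{\varepsilon^2H}{\sqrt{32\pi e}},\qquad\Gamma_0\sim\varepsilon\sqrt{H/8},\qquad\text{and hence}\qquad\Gamma\sim\sqrt{\frac2{\pi e}}\;\Gamma_0^2.$$

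The computational price therefore becomes substantial at dropout probabilities of order $H^{-1/2}$. For $\varepsilon\le1/2$, the fast procedure of Theorem 4.3(c), clipped to $[0,1]$, is optimal up to a universal factor.

**Remark.** When $K$ is given exactly, the same reduction shows that it is NP-hard to compute an enclosing interval with excess at most $\Gamma-\delta$. The algorithm of Theorem 4.3(b) accepts any further linear constraints on $w$. Thus $\Gamma$ is also the exact one-sided additive approximation threshold for robust policy evaluation over polytopes of kernels satisfying $K\le p\le\Lambda K$.

### 4.3 Extension to Parametric Dropout Models

Suppose now that the analyst is given a correct logistic model
$$\lambda(s';\psi)=\{1+\exp(\psi^\top\Phi(s'))\}^{-1},\qquad\Phi(s')\in\{-1,0,1\}^q.$$
Define $W$ and $\mathfrak c$ as in (1) and (2), with $w$ restricted to this model. Theorem 4.3(a) continues to hold.

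**Theorem 4.6 (Logistic Dropout).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\gamma,\varepsilon,\delta$ and the sampling scheme of Theorem 4.4. There is $C=C(\gamma,\varepsilon,\delta)$ such that, for every polynomial-time estimator $\widehat V$, there are logistic instances with one action and arbitrarily large $k$ in which $\psi$ is point identified, $\mathfrak c\le C$, and*
$$P\big(|\widehat V-V|\ge\Gamma_0/2-\delta\big)\ge1/2-\delta.$$
*Conversely, a polynomial-time estimator that ignores both the model and the shadow variable has error at most $\Gamma_0/2+\delta+C_\varepsilon H\rho$ with probability at least $1-\alpha$, on every instance.*

The dimension $q$ grows with $k$ here, so this does not contradict asymptotics for a fixed model. It shows that identification and well-conditioned estimating equations do not yield a uniformly efficient version of the estimator of Wang et al. (2025).

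Theorems 4.3–4.6 are proved in Appendices B–E.

## 5. An Example

The following tree shows where the square comes from. Take a complete binary tree, with $K=1/(1+\Lambda)$ on each edge. Let $w_+$ give weight $\Lambda$ to right children and weight $1$ to left children, and let $w_-$ do the reverse. Let $B_t$ be the number of right steps minus the number of left steps.

Under $w_\pm$, the walk $B_t$ has drift $\pm\sigma$. These two laws differ in total variation by order $\min\{1,\varepsilon\sqrt t\}$, which accounts for $\Gamma_0$.

Under the average weight $(w_++w_-)/2$, the walk is symmetric. The average of the two *laws* instead has a drift of random sign. The first-order effects cancel, and the distance from the symmetric walk has order $\min\{1,\varepsilon^2t\}$ for $t\ge2$. This accounts for $\Gamma$.

The second distance equals $0$ at $t=1$ and $\sigma^2/2$ at $t=2$. Our reduction works with any tree of positive Jensen gap, so hardness begins at two stages. Appendix D shows that the binary tree is asymptotically extremal for both constants.

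## 6. Summary

With a shadow variable and no dropout model, the worst-case price of polynomial-time inference is exactly $\Gamma\asymp\gamma\min\{1,\varepsilon^2H\}$. Under identified logistic models, the corresponding price for point estimation is exactly $\Gamma_0/2$.

The lower bounds concern growing finite state spaces and rest on $\mathrm{NP}\not\subseteq\mathrm{BPP}$. They do not say that typical data sets are hard. The number of shadow levels in Theorem 4.4 is independent of $k$ but may be large, and we have not determined the threshold for a binary shadow variable. Outside the limiting regimes of Theorem 4.5, we have a variational formula for $\Gamma$ and its order, but no closed form.

## Appendix A. Cited Results and a Basic Lemma

A Label Cover instance is a bipartite graph with a map $\phi_e:[L]\to[L']$ on each edge. A labeling assigns elements of $[L]$ to left vertices and elements of $[L']$ to right vertices. It satisfies $e$ if $\phi_e$ sends the left label to the right label.

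**Fact A.1** (Arora et al., 1998; Raz, 1998; Feige, 1998). *For every $\theta>0$ there are constants $L,L',D$ such that, on graphs of maximum degree at most $D$, it is NP-hard to distinguish two cases. In the YES case some labeling satisfies all edges. In the NO case no labeling satisfies more than a fraction $\theta$ of them.*

**Fact A.2** (Valiant and Vazirani, 1986, with the standard parsimonious reduction to 3-CNF). *Suppose a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every 3-CNF formula that has exactly one. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Fix $w_0,w\in W$, and let $\mathbb E_0$ refer to target trajectories under $w_0$. Define
$$d_t=\frac{w}{w_0}\big(u(S_{t-1},A_{t-1}),S_t\big)-1,\qquad X_t=\prod_{i\le t}(1+d_i),\qquad M_t=\sum_{i\le t}d_i.$$
By (1), the $d_t$ are martingale differences with $|d_t|\le\kappa$. Also $V(w)=\mathbb E_0[X_\tau r(S_\tau)]$.

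**Lemma A.3.** *If $\kappa^2t\le1$, then $\mathbb E_0(X_t-1-M_t)^2\le\kappa^4t^2$. For every $t$, $\mathbb E_0|X_t-1-M_t|\le3\kappa^2t$.*

*Proof.* If $\kappa^2i\le1$, then $\mathbb E_0(X_i-1)^2\le(1+\kappa^2)^i-1\le2\kappa^2i$. The sum $X_t-1-M_t=\sum_{i\le t}(X_{i-1}-1)d_i$ has orthogonal terms, which gives both claims when $\kappa^2t\le1$. Otherwise its first absolute moment is at most $2+\kappa\sqrt t\le3\kappa^2t$. ∎

We use three elementary facts without further comment:

- If $\mathbb EZ=0$ and $0\le R\le1$, then $|\mathbb E[ZR]|\le\mathbb EZ_+=\frac12\mathbb E|Z|$.
- $\mathbb E[\tau\mathbf 1\{\tau\ge2\}]=\gamma(H+1)\le2\gamma H$.
- $P(\tau\ge H/2)\ge1/2$.

## Appendix B. Proof of Theorem 4.3

Steps 1–3 compute enclosing intervals of excess at most $g$ when $K$ is known. Step 4 reduces the statistical problem to that case.

**Step 1. A linear relaxation.** Choose $h$ with $\gamma^h\le\delta$. Let $V_h(w)$ be the contribution of the first $h$ rewards, so that $0\le V-V_h\le\gamma^h$. For a history $\xi=(s_0,a_0,\dots,s_t)$ of length $t\le h$, put
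$$K(\xi)=\prod_{i<t}\pi(a_i|s_i)K(s_{i+1}|s_i,a_i).$$

The variables are $w\in W$ and numbers $\nu(\xi,b)\ge0$ indexed by strings $b\in\{1,\Lambda\}^t$, with $\nu(s_0,\emptyset)=1$. Write $\xi'=(\xi,a,s')$, and write $b1$ and $b\Lambda$ for the two extensions of $b$. For $t<h$, impose
$$\nu(\xi',b1)+\nu(\xi',b\Lambda)=\nu(\xi,b),\tag{3}$$
$$\sum_{s'}K(s'|s_t,a)\{\nu(\xi',b1)+\Lambda\nu(\xi',b\Lambda)\}=\nu(\xi,b),\tag{4}$$
$$\sum_b\{\nu(\xi',b1)+\Lambda\nu(\xi',b\Lambda)\}=w(u(s_t,a),s').\tag{5}$$
Let $\mathrm{LP}$ be the maximum of
$$\sum_{t=1}^h(1-\gamma)\gamma^{t-1}\sum_{\xi\text{ of length }t}\mathbb G(s_0)K(\xi)\,r(s_t)\sum_b\nu(\xi,b)\prod_{i\le t}b_i.\tag{6}$$
For fixed $h$, this program has polynomial size.

Given $w\in W$, let $\nu(\xi,\cdot)$ be the product law whose coordinate means are the weights along $\xi$. This choice is feasible and has objective $V_h(w)$. Hence $V_+\le\mathrm{LP}+\gamma^h$.

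**Step 2. The gap of the relaxation.** Take a rational optimum $(w,\nu)$. Choose a positive integer $J$ such that $J\nu(\xi',b\Lambda)/\nu(\xi,b)$ is an integer whenever the denominator is positive.

For each $s_0$, build a tree of depth $h$ whose nodes lie over histories from $s_0$. A node over $\xi$ has $J$ children over each $\xi'=(\xi,a,s')$. Each such child has reward $r(s')$ and observed transition probability $\pi(a|s_t)K(s'|s_t,a)/J$.

Generate random weights $\omega$ from the root downward. Suppose the path to a node over $\xi$ has received the weights $b$. For each $\xi'$, give weight $\Lambda$ to a uniformly random set of $J\nu(\xi',b\Lambda)/\nu(\xi,b)$ of the $J$ children, and weight $1$ to the rest.

By (3) and induction, the weights on the path to any node over $\xi$ have law $\nu(\xi,\cdot)$. By (4), every realization satisfies the row constraints of the tree. By (5), the mean weight of a node over $\xi'$ is $w(u(s_t,a),s')$. All probabilities are rational, so Definition 4.2 applies.

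After averaging over $s_0\sim\mathbb G$, the expected tree value is (6), and the tree value at the mean weights is $V_h(w)$. Therefore
$$\mathrm{LP}\le V_h(w)+\Gamma\le V_++\Gamma.$$
Report $\mathrm{LP}+\gamma^h$ as the upper limit. Applying the same method to $1-r$ gives the lower limit. The excess is at most $\Gamma+\delta$.

**Step 3. Linearization.** Find any $w_0\in W$ by linear programming. Under $w_0$, let $\mu$ be the law of $(S_{\tau-1},A_{\tau-1})$, and let $\bar r(s)=\mathbb E_0[\sum_{j\ge0}\gamma^jr(S_j)\mid S_0=s]$. Both are found by solving linear systems. The function
$$\ell(w):=\mathbb E_0[M_\tau r(S_\tau)]=\sum_{s,a,s'}\mu(s,a)K(s'|s,a)\,(w-w_0)(u(s,a),s')\,\bar r(s')$$
is affine in $w$. Since $X_1-1-M_1=0$, Lemma A.3 gives
$$|V(w)-V(w_0)-\ell(w)|\le3\gamma H\kappa^2.$$
Compute the range of $V(w_0)+\ell$ on $W$ with two more linear programs, and widen it by $3\gamma H\kappa^2$ on each side. The excess is at most $6\gamma H\kappa^2$.

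**Step 4. Sampling error.** If $N=0$, return $[0,1]$. Otherwise let $\widehat K$ be the empirical observed kernel. The successive outcomes at each $(s,a)$ can be read from an i.i.d. sequence. Apply Hoeffding's inequality, with a union bound over sign vectors in $\{\pm1\}^k$, pairs $(s,a)$, and visit counts up to $nT$. With probability at least $1-\alpha$,
$$\|\widehat K(\cdot|s,a)-K(\cdot|s,a)\|_1\le\rho\quad\text{for all }s,a.$$
We work on this event, after rounding $\rho$ up to a rational number at most twice as large.

Define $\beta$ by $\beta/(1-\beta)=\Lambda\rho/\sigma$. For each $(s,a)$, add an absorbing state $\dagger_{s,a}$ with zero reward and its own value of $u$. Set
$$K^+(s'|s,a)=(1-\beta)\widehat K(s'|s,a),\qquad K^+(\dagger_{s,a}|s,a)=\frac{2\beta}{1+\Lambda}.$$
The weight on the transition to $\dagger_{s,a}$ occurs in no other row, and its contribution to this row ranges over $[\beta(1-\sigma),\beta(1+\sigma)]$. So a weight $w$ with $1\le w\le\Lambda$ extends to a feasible weight for $K^+$ exactly when $\|\widehat Kw-1\|_\infty\le\Lambda\rho$.

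In particular, every $w\in W$ extends. Conversely, every $w$ that extends has $\|Kw-1\|_\infty\le2\Lambda\rho$, and thus lies within $2\Lambda\rho\mathfrak c$ of $W$.

Let $w$ extend, with value $V^+(w)$, and let $w'\in W$. The corresponding full-data rows differ in total variation by at most $\beta+\Lambda\rho+\|w-w'\|_\infty$. Coupling the two chains up to time $\tau$ gives
$$|V^+(w)-V(w')|\le H(\beta+\Lambda\rho+\|w-w'\|_\infty).\tag{7}$$

Take the exact identified interval of $K^+$ for part (a), or its enclosure from Steps 1–3 for parts (b) and (c). Widen it by $H(\beta+\Lambda\rho)$ on each side. By (7), the result contains $[V_-,V_+]$ and has excess at most
$$g+2H(\beta+\Lambda\rho)+2H\Lambda\rho\mathfrak c.$$
Since $\beta\le\Lambda\rho/\sigma$, this is the claimed bound. If $K^+$ is infeasible, which cannot happen on the event above, return $[0,1]$. Restricting $w$ to a dropout model does not affect the argument for (a). ∎

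## Appendix C. Proof of Theorem 4.4

We embed a Label Cover instance in an observed kernel containing many copies of one tree. A satisfying labeling coordinates the weights within each copy and gives the value $\mathbb EV(\omega)$. If no good labeling exists, the weights at different nodes behave independently, and every compatible value is close to $V(\mathbb E\omega)$.

**Step 1. Probe states.** Take $u$ constant for now. Write $o(s)=\{w(s)-1\}/\kappa\in[0,1]$ for the rescaled dropout odds. Let $c_s\ge0$ be rational coefficients, not all zero, and let $b\ge0$ be rational. A *probe* is a new state that no transition enters, with observed row $K(s|\text{probe})=c_s/(\sum c+\kappa b)$. For this row,
$$Kw-1=\frac{\kappa\{\sum_sc_so(s)-b\}}{\sum c+\kappa b}.\tag{8}$$
A probe therefore adds exactly the constraint $\sum_sc_so(s)=b$ to (1).

**Step 2. The tree.** Choose a tree instance with value function $F$, and rational feasible weights $w_1,\dots,w_I$ with mean $\bar w$, such that
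$$v_1-v_0\ge\Gamma-\delta/2,\qquad\text{where }v_1=\frac1I\sum_jF(w_j),\quad v_0=F(\bar w).$$
Let $o_j$ be the rescaled odds of $w_j$. Number the internal nodes $1,\dots,m$, and let $w^{(i)}$ be the block of weights on the children of node $i$.

Each row constraint involves only one block. Each path uses at most one weight from each block. Hence feasible blocks can be combined freely, and $F$ is affine in each block separately. Apply Fact A.1 with $\theta=\delta/m^2$. All of these choices depend only on $\gamma,\varepsilon,\delta$.

**Step 3. The instance.** Define a random index $c=(e_1,\dots,e_m,f)$ as follows. Choose a right vertex with probability proportional to its degree. Choose $m$ independent uniform edges $e_i$ at that vertex, with left endpoints $x_i$. Independently, choose a uniform map $f:[L']\to[I]$.

For each possible $c$, create a copy of the tree, with states $(c,v)$ and the same observed rows and rewards. Let $\mathbb G$ be the law of the root of a random copy. Add a state $(x,l)$ for each left vertex $x$ and each $l\in[L]$. These states and all leaves lead to a common sink with observed probability $1/\Lambda$. Rewards outside the trees are zero.

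Finally, add probes imposing
$$\sum_lo(x,l)=1\quad\text{for each }x,\tag{9}$$
$$o(c,v)+\sum_l\big\{1-o_{f(\phi_{e_i}(l))}(v)\big\}\,o(x_i,l)=1\quad\text{for each }c,\ i,\text{ and child }v\text{ of }i.\tag{10}$$
The construction takes polynomial time.

By (9), $y_x=o(x,\cdot)$ is a probability vector. Given (9), equation (10) says that block $i$ of copy $c$ equals
$$\sum_ly_{x_i}(l)\,w^{(i)}_{f(\phi_{e_i}(l))}.\tag{11}$$
This is a convex combination of feasible blocks, so the tree rows hold automatically. Apart from weights that occur in no row, $W$ is therefore parametrized by arbitrary probability vectors $(y_x)$. In particular, $W$ is nonempty.

Given $c$, draw independent labels $l_i\sim y_{x_i}$ and put $j_i=\phi_{e_i}(l_i)$. Then $(j_1,\dots,j_m)$ is independent of $f$. Since $F$ is affine in each block,
$$V=\mathbb E\,F\big(w^{(1)}_{f(j_1)},\dots,w^{(m)}_{f(j_m)}\big).\tag{12}$$

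**Step 4. The YES case.** Let each $y_x$ be the point mass given by a satisfying labeling. All $j_i$ then equal the label of the chosen right vertex, and its image under $f$ is uniform on $[I]$. Thus $V=v_1$ for this feasible weight.

**Step 5. The NO case.** Fix any $(y_x)$. Label each left vertex $x$ by a draw from $y_x$. Independently, label each right vertex by $\phi_e(l)$, where $e$ is a uniform incident edge and $l$ is a fresh draw from the distribution at its left endpoint.

The expected fraction of satisfied edges equals $P(j_i=j_{i'})$ for any $i\ne i'$. This probability is therefore at most $\theta$. So the $j_i$ are all distinct except with probability at most $\binom m2\theta\le\delta/2$.

When they are distinct, the $f(j_i)$ are independent and uniform on $[I]$. The conditional expectation in (12) is then $F(\bar w)=v_0$. Since $0\le F\le1$, every feasible weight has $|V-v_0|\le\delta/2$. Consequently
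$$V_+-V_-\le\delta,\qquad v_1\ge V_++\Gamma-\delta.\tag{13}$$

**Step 6. Stability and shadow levels.** Suppose $1\le w\le\Lambda$ and $\|Kw-1\|_\infty\le\zeta$. By (8), equations (9) and (10) hold up to $O(\zeta)$, with constants independent of the graph. Each nonnegative vector $o(x,\cdot)$ is then within $O(\zeta)$ of a probability vector in $\ell_1$. Replace it by that vector, define the tree weights by (11), and set the sink weight to $\Lambda$. The result lies in $W$ at distance $O(\zeta)$ from $w$. Hence $\mathfrak c\le C$.

To bound the number of levels, redefine $u$. Set $u=x$ on the probe (9) for $x$, on each internal node $(c,i)$ with $x_i=x$, and on the probes (10) for the children of these nodes. Give every other state its own value of $u$.

All rows entering a given tree state or label state still share one value of $u$, and all sink weights are still forced to equal $\Lambda$. The preceding analysis is therefore unchanged. For each $x$ and $i$, at most $D^mI^{L'}$ indices $c$ have $x_i=x$, so the number of levels is bounded. Rows with $u=x$ have different supports, so the shadow variable is also relevant to the observed next state.

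**Step 7. From intervals to decisions.** Given a Label Cover instance, build $K$, simulate the data, and run the procedure. Simulation needs only $K$. It takes polynomial time, with exponentially small error from sampling rational probabilities.

In the YES case, the data law is that of a model with value $v_1$. Honesty gives $P(\widehat V_+\ge v_1)\ge1-\alpha$.

Every NO instance satisfies (i). Suppose (ii) failed for all sufficiently large NO instances. Then (13) would give $P(\widehat V_+\ge v_1)<1-\alpha-\delta$ for them. A constant number of independent repetitions would distinguish the two cases, and Fact A.1 would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## Appendix D. Proof of Theorem 4.5

The sharp constant comes from the following lemma.

**Lemma D.1.** *Let $d_i$ be martingale differences in a Hilbert space with $\|d_i\|\le1$. Let $M_i$ be their partial sums and $Y_t=\sum_{i\le t}\langle M_{i-1},d_i\rangle$. Then, uniformly over such martingales as $t\to\infty$,*
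$$\mathbb E(Y_t)_+\le\{(2\pi e)^{-1/2}+o(1)\}\,t.$$

*Proof.* For $i\le t$, put $Z_i=(i+2Y_i)/t$. Expanding the square shows $\|M_i\|^2\le tZ_i$, so $Z_i\ge0$. We have $Z_{i+1}=Z_i+1/t+D_i$, where $D_i=2\langle M_i,d_{i+1}\rangle/t$ has conditional mean zero and $D_i^2\le4Z_i/t$. It follows that $\mathbb EZ_i\le1$ and $\mathbb EZ_i^2\le5$.

Fix $\zeta>0$. By mollification, choose a smooth convex $g$, with bounded derivatives of orders one to four, such that $0\le g(z)-(z-1)_+\le\zeta$. For a standard normal vector $\mathsf N_d$ in $\mathbb R^d$, put
$$P^d_sg(z)=\mathbb E\,g\big(\|\sqrt z\,e_1+\sqrt s\,\mathsf N_d\|^2\big).$$
This is the Poisson$(z/2s)$ mixture over $j$ of $\mathbb Eg(s\chi^2_{d+2j})$. Differentiate the mixture and use the identity $\mathbb Eg(s\chi^2_{a+2})-\mathbb Eg(s\chi^2_a)=2s\,\mathbb Eg'(s\chi^2_{a+2})$. This gives $\partial_zP_s^dg=P_s^{d+2}g'$.

Thus $v(z,s)=P^1_sg(z)$ is convex in $z$, with bounded $z$-derivatives of orders one to four. The heat equation gives $v_s=v_z+2zv_{zz}$, and hence $|v_{ss}|\le C(1+z^2)$. With $s=1-(i+1)/t$, Taylor's theorem and $v_{zz}\ge0$ give
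$$\begin{aligned}\mathbb E[v(Z_{i+1},s)\mid\mathcal F_i]&\le v(Z_i,s)+\tfrac1t\{v_z(Z_i,s)+2Z_iv_{zz}(Z_i,s)\}+C(1+Z_i^2)t^{-3/2}\\&\le v(Z_i,s+1/t)+C'(1+Z_i^2)t^{-3/2}.\end{aligned}$$
Summing over $i$ yields $\mathbb Eg(Z_t)\le\mathbb Eg(\mathsf N_1^2)+C_\zeta t^{-1/2}$. Finally, $Y_t=t(Z_t-1)/2$ and $\mathbb E(\mathsf N_1^2-1)_+=2(2\pi e)^{-1/2}$. Let $t\to\infty$ and then $\zeta\to0$. ∎

**Step 1. Upper bounds on $\Gamma$.** Fix a tree and random weights $\omega$. Use the notation of Appendix A with $w=\omega$ and $w_0=\mathbb E\omega$. Regard $d_i,M_i,X_i$ as elements of $L^2$ of the law of $\omega$. As a function of $\omega$, $d_i$ has mean zero and range of length at most $\kappa$, so $\|d_i\|\le\kappa/2$.

Let $\bar X_t=\mathbb E_\omega X_t$ and $\Delta_t=\mathbb E_0(\bar X_t-1)_+$. The Jensen gap is $\mathbb E_0[(\bar X_\tau-1)r(S_\tau)]\le\mathbb E\Delta_\tau$. Moreover, $\Delta_1=0$ and $\Delta_t\le1$.

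Put $Y_t=\sum_{i\le t}\langle M_{i-1},d_i\rangle$. Since $\langle1,d_i\rangle=0$,
$$\bar X_t-1-Y_t=\sum_{i\le t}\langle X_{i-1}-1-M_{i-1},\,d_i\rangle.$$
By orthogonality, $\mathbb E_0Y_t^2\le(\kappa^2t/4)^2$. When $\kappa^2t\le1$, Lemma A.3 bounds the second moment of the displayed sum by $(\kappa^2t)^3/4$. Hence
$$|\Delta_t-\mathbb E_0(Y_t)_+|\le(\kappa^2t)^{3/2}.\tag{14}$$
This also holds when $\kappa^2t>1$, because both terms then lie in $[0,\kappa^2t]$.

It follows that $\Delta_t\le\min\{1,2\kappa^2t\}$, and so
$$\Gamma\le\min\{\gamma,4\gamma H\kappa^2\}\lesssim\gamma\min\{1,\varepsilon^2H\}.$$
As $H\to\infty$, Lemma D.1, (14) and $\mathbb E\tau^{3/2}=O(H^{3/2})$ give
$$\Gamma\le\frac{\kappa^2H}{4}\{(2\pi e)^{-1/2}+o(1)\}+O\big((\kappa^2H)^{3/2}\big).\tag{15}$$

**Step 2. Lower bounds on $\Gamma$.** Use the binary tree of Section 5, with $\omega$ uniform on $\{w_+,w_-\}$ and reward $\mathbf 1\{\bar X_t>1\}$ at depth $t$. Letting the depth grow gives $\Gamma\ge\mathbb E\Delta_\tau$. Here
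$$Y_t=\sigma^2(B_t^2-t)/2,\qquad\Delta_2=\sigma^2/2,$$
and $\Delta_t$ is nondecreasing because $\bar X_t$ is a martingale.

By the central limit theorem and bounded fourth moments, $\mathbb E_0(B_t^2-t)_+/(2t)\to(2\pi e)^{-1/2}$. With (14), this gives the reverse of (15) with $\sigma^2$ in place of $\kappa^2/4$. Since $2\sigma\sim\kappa\sim\varepsilon$ as $\varepsilon\to0$, the asymptotic formula for $\Gamma$ follows.

The same ratio is positive for every $t\ge2$, so it is bounded below there. Hence (14) gives $\Delta_t\gtrsim\varepsilon^2t$ for $2\le t\le c/\varepsilon^2$, where $c$ is a small universal constant. If this range is empty, then $\Delta_2\gtrsim1$. In either case monotonicity gives $\Delta_t\gtrsim\min\{1,\varepsilon^2t\}$ for all $t\ge2$. Therefore
$$\Gamma\ge\gamma\,\mathbb E\Delta_{\tau+1}\gtrsim\gamma\min\{1,\varepsilon^2H\}.$$

Finally, $\Delta_t$ is the total variation distance between the symmetric walk and the walk with random drift $\pm\sigma$. Chebyshev's inequality for the event $\{|B_t|>\sigma t/2\}$ gives $\Delta_t\ge1-8/(\sigma^2t)$. Thus $\Gamma\to1$ when $\varepsilon^2H\to\infty$.

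**Step 3. Bounds on $\Gamma_0$.** A centered variable in $[-\kappa,\kappa]$ is dominated in convex order by $\kappa$ times a fair sign. Replacing the increments of $M_t$ one at a time, starting from the last, gives $\mathbb E_0|M_t|\le\kappa\mathbb E|B_t|$ for the symmetric walk $B_t$. By Lemma A.3,
$$\Gamma_0\le\tfrac\kappa2\,\mathbb E|B_\tau|+\tfrac32\kappa^2H.$$

For the lower bound, let $\Delta'_t$ be the total variation distance between the $t$-step laws under $w_+$ and $w_-$. The reward $\mathbf 1\{B_t>0\}$ gives $\Gamma_0\ge\mathbb E\Delta'_\tau$. Lemma A.3 gives
$$\Delta'_t\ge\sigma\mathbb E|B_t|-3\kappa^2t.$$
Also $\Delta'_1=\sigma$, the sequence $\Delta'_t$ is nondecreasing, and $\mathbb E|B_t|\asymp\sqrt t$. As in Step 2, $\Delta'_t\gtrsim\min\{1,\varepsilon\sqrt t\}$. Together with $\Gamma_0\le1$, these bounds prove the order of $\Gamma_0$.

The asymptotic formula follows from the same two displays, since $\mathbb E|B_\tau|\sim\sqrt{2/\pi}\;\mathbb E\sqrt\tau\sim\sqrt{H/2}$. ∎

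## Appendix E. Proof of Theorem 4.6

**Step 1. The upper bound.** Treat $u$ as injective and form $K^+$ as in Appendix B. Its row constraints are then separate. Backward induction, with one linear program per row and stage, computes the extremes of $V_h$ exactly. This gives an enclosing interval of length at most $\Gamma_0+2\gamma^h$. Take $\gamma^h\le\delta$ and report the midpoint. Inequality (7) gives the stated error.

**Step 2. Two distant models.** Choose an instance and two rational feasible weights whose values differ by nearly $\Gamma_0$. Unroll it to a large depth from a suitable initial state, as in Appendix B with $J=1$. This gives a tree and weights $w_0,w_1$ with $F(w_1)-F(w_0)>\Gamma_0-\delta$.

We may assume that all these weights exceed $1$. Indeed, replace $w_b$ by $(1-\theta)w_b+\theta\Lambda$, and divide each internal row of $K$ by $1-\theta+\theta\Lambda\sum K$. Feasibility is preserved, and the strict inequality persists for small rational $\theta>0$. Let $o_0,o_1$ be the resulting rescaled odds, which are positive.

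**Step 3. Encoding a formula.** Take a uniquely satisfiable 3-CNF formula. Replace each clause with literals $l_1,l_2,l_3$ by the equation
$$l_1+l_2+l_3+z'+2z''=4,$$
where $z',z''$ are new bits. The resulting system has exactly one solution $z$ in bits. Fix an index $j^*$.

Use one copy of the tree, with $\mathbb G$ at its root. For each bit $j$, add states $(j,0)$, $(j,1)$ and $(j,\times)$, each leading to the sink with observed probability $1/\Lambda$.

Assign distinct unit vectors as features to the sink, the non-root tree nodes, and the states $(j,0)$ and $(j,1)$. Give the root and all probes the feature of the sink. Set
$$\Phi(j,\times)=\Phi(j,0)+\Phi(j,1)-\Phi(\text{sink}).$$
The logistic model says that $\kappa o(s)=\exp\{-\psi^\top\Phi(s)\}$. Therefore $o(j,\times)=o(j,0)o(j,1)/o(\text{sink})$, and the sink row forces $o(\text{sink})=1$.

Add probes imposing
$$o(j,0)+o(j,1)=1,\qquad o(j,\times)=3/16.$$
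These force $\{o(j,0),o(j,1)\}=\{1/4,3/4\}$. Thus $\iota_{j,b}=2o(j,b)-1/2$ is the indicator that bit $j$ equals $b$.

Write each clause equation in terms of these indicators. For each non-root tree node $v$, also require
$$o(v)+\sum_{b\in\{0,1\}}\{1-o_b(v)\}\,\iota_{j^*,b}=1.$$
All these equations have nonnegative coefficients in $o$ and, after collecting constants, nonnegative right-hand sides. They can therefore be imposed by probes.

There is exactly one solution in the logistic model, and its tree weights are $w_{z_{j^*}}$. All its odds are positive and every unit vector is a feature, so it determines a unique finite $\psi$. The value is $F(w_{z_{j^*}})$.

**Step 4. Stability.** Suppose a logistic weight with $w\le\Lambda$ has residual at most $\zeta$. Each probe has boundedly many terms with bounded coefficients, so by (8) each equation holds up to $O(\zeta)$. Also $o(\text{sink})=1+O(\zeta)$.

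The roots of $x(1-x)=3/16$ are simple. For $\zeta$ below a constant independent of the formula, each $\iota_{j,b}$ is therefore within $O(\zeta)$ of a bit. The rounded bits satisfy the integer clause equations with error less than one, and hence exactly. They must equal the unique solution, so every weight is within $O(\zeta)$ of its true value.

For larger $\zeta$, the distance to the true weight is at most $\kappa=O(\zeta)$. Thus $\mathfrak c\le C$.

**Step 5. Recovering the assignment.** Suppose an estimator has error below $\Gamma_0/2-\delta$ with probability above $1/2+\delta$ on all sufficiently large instances of this form. The kernel and the features can be built without knowing $z$, so the data can be simulated.

Choosing the nearer of $F(w_0)$ and $F(w_1)$ recovers $z_{j^*}$ with probability above $1/2+\delta$, up to negligible simulation error. Repetition and majority voting, for each $j^*$, recover all of $z$ in randomized polynomial time. Fact A.2 then gives $\mathrm{NP}\subseteq\mathrm{BPP}$, a contradiction. ∎
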